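# Basis Function Learning in Approximate Linear Programming: A Short Proof via Slacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi and Lee (2026) enlarge the basis of an approximate linear program by the Bellman backup of its current solution. Their main results are a lower bound on the improvement from one such step and the convergence of the resulting method. We give simpler proofs of both at full strength. The improvement equals the total slack of the *old* estimate, weighted by the new dual solution. Every slack is at least the Bellman residual, and the dual-weighted residual is exactly the claimed bound. No greedy policy enters this argument, so the hypothesis of unique greedy actions can be dropped. Convergence follows from one chain of inequalities, which also gives a geometric rate. The same slack identity yields the improvement and termination theorems under constraint sampling.

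## 1. Introduction

The optimal value function of a discounted Markov decision process (MDP) solves a linear program with one variable per state (Puterman 1994, Section 6.9). The approximate linear program (ALP) restricts this program to the span of a few basis functions (BFs), and its accuracy depends on that span (de Farias and Van Roy 2003).

Several studies construct the span automatically. Patrascu et al. (2002) grow it greedily, Kveton and Hauskrecht (2006) tune parametric BFs through the dual program, and Valenti (2007) studies BF generation for multi-agent problems. For policy evaluation, Parr et al. (2007) append the Bellman residual as a new BF. Shlakhter et al. (2010) use the invariance of the feasible set under the Bellman operator, following each backup with an ALP whose only BF is that backup. Their convergence proof compares the iterates with value iteration state by state, an ordering that an ALP with several BFs does not enforce.

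The closest work is Fathi and Lee (2026), hereafter FL, who append the backup to an existing basis. Their Theorem 1 bounds the improvement from below by two weighted norms of the Bellman residual. Its proof first reduces the optimal dual solution to a single greedy policy, which requires unique greedy actions. It then rederives the dual identities for that policy and matches two expressions for the new BF. Their Theorem 2 proves convergence, and their Theorems 4 and 5 treat sampled constraints. We know of no other proofs of these results.

We dispense with the reduction to a policy and evaluate the dual solution on the slacks of the old estimate. The two norms in the bound are then seen to be a single quantity, and the theorem reduces to the fact that an average is at least a minimum. The slack identity we use is standard Lagrangian duality, in the spirit of the performance difference identity of Kakade and Langford (2002). The algorithms and the form of the bounds are due to FL, but none of their results is assumed.

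Section 2 fixes notation and proves two short lemmas. Section 3 states the main theorems, and Section 4 treats sampled constraints. Section 5 compares the proofs and Section 6 concludes. The theorems are proved in Appendix A.

## 2. MDP Formulation

The state set $\mathcal S$ and the action set $\mathcal A$ are finite, with $|\mathcal S|=N$. Action $a$ has a cost vector $c_a\ge0$ and a stochastic transition matrix $P_a$. For a discount factor $\gamma\in(0,1)$, put
$$
\mathcal T_af:=c_a+\gamma P_af,\qquad \mathcal Tf:=\min_{a}\mathcal T_af .
$$
Minima and inequalities are component-wise. A subscript $\pi$, for a policy $\pi$, selects action $\pi(s)$ in row $s$. The operator $\mathcal T$ is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point is the optimal value function $V^*$, and an optimal policy $\pi^*$ satisfies $\mathcal T_{\pi^*}V^*=V^*$ (Puterman 1994, Section 6.2).

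Fix a probability vector $\nu$ on $\mathcal S$. We write $\|f\|_{1,\nu}:=\nu^\top|f|$, $f^+:=\max\{f,0\}$ and $f^-:=(-f)^+$.

**Lemma 1 (Residual bound).** *If $V\le\mathcal TV$, then $0\le V^*-V\le\frac{1}{1-\gamma}\|\mathcal TV-V\|_\infty\mathbf 1$.*

*Proof.* This is the classical value iteration estimate. Monotonicity and contraction give $0\le\mathcal T^{n+1}V-\mathcal T^nV\le\gamma^n\|\mathcal TV-V\|_\infty\mathbf 1$. Sum over $n\ge0$. $\square$

### 2.1. Linear Programs and Their Duals

Let $\Phi$ be a matrix whose columns are BFs, and let $\mathcal Z\subseteq\mathcal S\times\mathcal A$. The reduced linear program is
$$
\mathrm{RLP}(\Phi,\mathcal Z):\qquad \max_{f=\Phi w}\ \nu^\top f\quad\text{s.t.}\quad f(s)\le(\mathcal T_af)(s)\quad\forall (s,a)\in\mathcal Z .
$$
We call $(\mathcal T_af-f)(s)$ the *slack* of $f$ at $(s,a)$. The program with $\mathcal Z=\mathcal S\times\mathcal A$ is $\mathrm{ALP}(\Phi)$, and its constraints read $f\le\mathcal Tf$. It has an optimal solution, because $f=0$ is feasible and Lemma 1 bounds the objective.

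The dual program minimizes $\sum_au_a^\top c_a$ over vectors $u_a\ge0$, with $u_a(s)=0$ for $(s,a)\notin\mathcal Z$, subject to
$$
\sum_au_a^\top f=\nu^\top f+\gamma\sum_au_a^\top P_af\qquad\forall f\in\operatorname{span}\Phi. \tag{1}
$$
By strong duality, if a finite linear program has an optimal solution, then so does its dual, and their values agree (Bertsimas and Tsitsiklis 1997, Theorem 4.4).

**Lemma 2 (Slack identity).** *If $W$ is optimal for $\mathrm{RLP}(\Phi,\mathcal Z)$ and $u$ is optimal for its dual, then*
$$
\nu^\top(W-f)=\sum_au_a^\top(\mathcal T_af-f)\qquad\forall f\in\operatorname{span}\Phi. \tag{2}
$$

*Proof.* By (1), the right-hand side is $\sum_au_a^\top c_a-\nu^\top f$. By strong duality, $\sum_au_a^\top c_a=\nu^\top W$. $\square$

The next remark serves only to translate our statements into the notation of FL.

**Remark 1 (Policy notation).** Call a state *binding* if one of its constraints is tight at $W$. Call $a$ *greedy* at $s$ if it minimizes $(\mathcal T_aW)(s)$ subject to $(s,a)\in\mathcal Z$. At $f=W$, identity (2) is a vanishing sum of non-negative terms. Hence $u_a(s)>0$ forces zero slack, so $s$ is binding and $a$ is greedy at $s$. FL assume that the greedy action $\pi(s)$ is unique at each binding state. In that case $u_a(s)=0$ whenever $a\ne\pi(s)$, and every $u$-weighted sum over actions reduces to its term $a=\pi(s)$.

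## 3. Bellman Operator Basis Functions

### 3.1. The Net Improvement Bound

When an estimate $V$ is replaced by $W$, the net improvement is
$$
\Delta:=\|V^*-V\|_{1,\nu}-\|V^*-W\|_{1,\nu}.
$$

**Theorem 1 (Net improvement).** *Let $\mathbf 1$ be a column of $\Phi_k$, let $V$ be optimal for $\mathrm{ALP}(\Phi_k)$, and let $\Phi_{k+1}=[\Phi_k,\mathcal TV]$. Let $W$ and $u$ be optimal for $\mathrm{ALP}(\Phi_{k+1})$ and its dual. Then $\mu^\top:=(1-\gamma)\sum_au_a^\top P_a$ is a probability vector, and*
$$
\Delta\ \ge\ \|\mathcal TV-V\|_{1,\nu}+\frac{\gamma}{1-\gamma}\,\|\mathcal TV-V\|_{1,\mu}. \tag{3}
$$

The proof is in Appendix A. Under the uniqueness hypothesis of FL, Remark 1 gives $\mu^\top=(1-\gamma)u_\pi^\top P_\pi$, and the statement becomes exactly their Theorem 1.

The only inequality in the proof replaces each slack of $V$ by the smallest slack at the same state. Thus (3) is an equality precisely when $u$ is supported on actions that are greedy for the old estimate $V$.

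### 3.2. Convergence of BF Learning

**Algorithm 1 (BF learning, FL).** Fix $\epsilon>0$ and set $\Phi_0=[\mathbf 1]$. For $k=0,1,\dots$:

1. Let $V_k$ be optimal for $\mathrm{ALP}(\Phi_k)$, and put $r_k:=\mathcal TV_k-V_k$.
2. If $\|r_k\|_\infty\le(1-\gamma)\epsilon$, return $V_k$.
3. Form $[\Phi_k,\mathcal TV_k]$. Let $\Phi_{k+1}$ consist of all its columns (Option 1), or of the most recent ones up to a cap $n_{\max}\ge1$ (Option 2).

**Theorem 2 (Convergence).** *Let $\nu_{\min}:=\min_s\nu(s)$. The following hold under either option.*

*(a) If the stopping test is omitted, then $\|r_k\|_{1,\nu}\to0$.*

*(b) If $\nu_{\min}>0$, then the algorithm stops, and its output satisfies $\|V^*-V_k\|_\infty\le\epsilon$.*

*(c) At every iteration, $\|V^*-V_k\|_{1,\nu}\le\big(1-(1-\gamma)\nu_{\min}\big)^k\,\|V^*-V_0\|_{1,\nu}$.*

Parts (a) and (b) are Theorem 2 of FL, and part (c) is additional. Appendix A reads all three from one chain of inequalities.

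## 4. Constraint Sampling

### 4.1. The Basis-Expansion Step

For $\mathcal C\subseteq\mathcal S\times\mathcal A$, let $\mathcal C_{\mathcal S}$ be the set of states that occur in $\mathcal C$. Define
$$
(\mathcal L_{\mathcal C}f)(s):=\begin{cases}\min\{(\mathcal T_af)(s):(s,a)\in\mathcal C\}, & s\in\mathcal C_{\mathcal S},\\ f(s), & s\notin\mathcal C_{\mathcal S}.\end{cases}
$$
Fix a set $\mathcal Y\subseteq\mathcal S\times\mathcal A$ and a distribution $\psi$ on $\mathcal S\times\mathcal A$.

**Definition 1 (Sampled step, FL).** Let $V$ be optimal for $\mathrm{RLP}(\Phi_k,\mathcal Z^k)$, where $\mathcal Z^k\supseteq\mathcal Y$. Put $\phi:=\mathcal L_{\mathcal Y}V$ and $r:=\phi-V$. Append $\phi$ under either option to obtain $\Phi_{k+1}$, with $\ell$ columns. Then draw a fresh sample $\mathcal X$ of $M$ i.i.d. pairs from $\psi$, and set $\mathcal Z:=\mathcal X\cup\mathcal Y$. Let $W$ and $u$ be optimal for $\mathrm{RLP}(\Phi_{k+1},\mathcal Z)$ and its dual.

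Since $V$ satisfies the constraints in $\mathcal Y$, we have $r\ge0$. Also $r=0$ off $\mathcal Y_{\mathcal S}$. Let $e\ge0$ be any upper bound for $\mathcal L_{\mathcal Y}V-\mathcal L_{\mathcal Z}V$ on $\mathcal Y_{\mathcal S}$, and put
$$
m:=\sum_{s\in\mathcal Y_{\mathcal S}}\sum_au_a(s),
$$
$$
g:=\gamma\sum_{s\in\mathcal Y_{\mathcal S}}\sum_au_a(s)(P_ar)(s)+\sum_{s\notin\mathcal Y_{\mathcal S}}\sum_au_a(s)(\mathcal T_a\phi-V)(s). \tag{4}
$$

To pass from objective values to errors, we use the same assumption and the same published result as FL.

**Assumption 1 (Concentrability).** Let $d^\top:=(1-\gamma)\nu^\top(I-\gamma P_{\pi^*})^{-1}$. There is a constant $\beta\ge0$ such that, for every draw of $\mathcal X$,
$$
d\{s:W(s)>(\mathcal T_{\pi^*}W)(s)\}\ \le\ \beta\,\psi\{(s,a):W(s)>(\mathcal T_aW)(s)\}.
$$

**Proposition 1 (Calafiore and Campi 2006, Corollary 1).** *Let $\Theta\subseteq\mathbb R^\ell$ be closed and convex, let $F(w,x)$ be continuous and convex in $w$, and let $x_1,\dots,x_M$ be i.i.d. with law $\psi$. Suppose that, for every draw, a fixed linear objective has a unique optimizer $\tilde w$ over $\{w\in\Theta:F(w,x_i)\le0\ \forall i\}$. If $\xi,\delta\in(0,1)$ and*
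$$
M\ \ge\ \Big\lceil\frac2\xi\ln\frac1\delta+2\ell+\frac{2\ell}\xi\ln\frac2\xi\Big\rceil, \tag{5}
$$
*then $\psi\{x:F(\tilde w,x)>0\}\le\xi$ with probability at least $1-\delta$.*

### 4.2. Improvement and Termination

**Theorem 3 (Net improvement under sampling).** *Consider the step of Definition 1.*

*(a) We have $\nu^\top(W-V)\ge\|r\|_{1,\nu}+g-em$.*

*(b) Suppose that the new program has a unique optimal weight vector, in the sense of Proposition 1, and that Assumption 1 and (5) hold. Then, with probability at least $1-\delta$,*
$$
\Delta\ \ge\ \|r\|_{1,\nu}+g-em-\frac{2\beta\xi}{1-\gamma}\big\|(\mathcal T_{\pi^*}W-W)^-\big\|_\infty .
$$

**Theorem 4 (Finite termination).** *Repeat the step of Definition 1 from an initial solution $V_0$ until $\|r\|_\infty\le\epsilon$, where $\epsilon>0$. Suppose that*

*(i) $\nu_{\mathcal Y}:=\min_{s\in\mathcal Y_{\mathcal S}}\nu(s)>0$;*

*(ii) at every step, $e=0$ is admissible and the second sum in (4) is non-negative;*

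*(iii) every program has an optimal solution of value at most $\bar U$.*

*Then at most $\lceil(\bar U-\nu^\top V_0)/(\nu_{\mathcal Y}\epsilon)\rceil$ steps are performed.*

Both proofs are in Appendix A. When greedy actions are unique at binding states, Remark 1 reduces $m$ and $g$ to the policy-indexed sums of FL. Theorems 3(b) and 4 then become their Theorems 4 and 5.

## 5. Discussion

Both proofs of Theorem 1 use strong duality and the inequality $\mathcal TV\le\mathcal T_aV$. FL reach the bound through their Property 3, which collects three lemmas on the structure of the dual solution, followed by a four-step calculation. Here the bound is the single line (6), and normalizing $\mu$ takes one more line. Greedy policies, binding states and complementary slackness play no part in either line.

Line (6) also isolates the role of the backup. Its first two links hold whatever BF is appended. Appending $\mathcal TV$ matters only because it puts the residual $\mathcal TV-V$ in the span, so that (1) applies to the residual. The enlarged span is therefore the same as if the residual itself had been appended, as in Parr et al. (2007).

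Theorem 3(a) with $\mathcal Y=\mathcal S\times\mathcal A$ and $e=0$ shows that (3) persists under Option 2. Discarding columns can affect only the normalization of $\mu$.

For Theorem 2 we keep the observation, used by Shlakhter et al. (2010) and by FL, that the backup is feasible, and we shorten what follows it. The conversion to errors in Theorem 3(b) is the argument of de Farias and Van Roy (2004), and the counting in Theorem 4 is that of FL. We claim no novelty for those two steps.

## 6. Conclusion

The improvement bounds of FL, with full or sampled constraints, follow from the slack identity (2) and a pointwise lower bound on the slacks. This route is shorter, allows ties between greedy actions, and identifies the case of equality in (3). As in FL, all theorems are established for finite state and action spaces.

## Appendix A

*Proof of Theorem 1.* By Lemma 1, $V\le V^*$ and $W\le V^*$, so $\Delta=\nu^\top(W-V)$. Put
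$$
r:=\mathcal TV-V=\min_a(\mathcal T_aV-V)\ge0 .
$$
Both $V$ and $r$ lie in $\operatorname{span}\Phi_{k+1}$. Using (2) at $f=V$, then $u\ge0$, then (1) at $f=r$, we get
$$
\Delta=\sum_au_a^\top(\mathcal T_aV-V)\ \ge\ \sum_au_a^\top r=\nu^\top r+\frac{\gamma}{1-\gamma}\,\mu^\top r. \tag{6}
$$
Since $r\ge0$, this is (3). Finally, $\mu\ge0$, and (1) at $f=\mathbf 1$ gives $\mu^\top\mathbf 1=(1-\gamma)\sum_au_a^\top\mathbf 1=\nu^\top\mathbf 1=1$. $\square$

*Proof of Theorem 2.* By Lemma 1, $E_k:=\|V^*-V_k\|_{1,\nu}=\nu^\top(V^*-V_k)$. The column $\mathcal TV_k$ is feasible for $\mathrm{ALP}(\Phi_{k+1})$, because $V_k\le\mathcal TV_k$ and $\mathcal T$ is monotone. Hence $\nu^\top V_{k+1}\ge\nu^\top\mathcal TV_k$, and
$$
E_k-E_{k+1}\ \ge\ \|r_k\|_{1,\nu}\ \ge\ \nu_{\min}\|r_k\|_\infty\ \ge\ (1-\gamma)\nu_{\min}\|V^*-V_k\|_\infty\ \ge\ (1-\gamma)\nu_{\min}E_k ,
$$
where the third inequality is Lemma 1.

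The sequence $E_k$ is thus non-negative and non-increasing, so every member of the chain tends to zero. The second member gives (a). If $\nu_{\min}>0$, the third member shows that the stopping test is eventually met, and the third inequality then gives $\|V^*-V_k\|_\infty\le\epsilon$. This is (b). Comparing the two ends of the chain gives (c). $\square$

*Proof of Theorem 3.* (a) We bound the slacks of $\phi=V+r$ at the pairs $(s,a)\in\mathcal Z$. If $s\in\mathcal Y_{\mathcal S}$, then $(\mathcal T_aV)(s)\ge(\mathcal L_{\mathcal Z}V)(s)\ge\phi(s)-e$, so
$$
(\mathcal T_a\phi-\phi)(s)=\gamma(P_ar)(s)+(\mathcal T_aV-\phi)(s)\ \ge\ \gamma(P_ar)(s)-e .
$$
If $s\notin\mathcal Y_{\mathcal S}$, then $\phi(s)=V(s)$, so the slack is $(\mathcal T_a\phi-V)(s)$. Identity (2) at $f=\phi$ therefore gives $\nu^\top(W-\phi)\ge g-em$. Add $\nu^\top(\phi-V)=\|r\|_{1,\nu}$.

(b) Apply $|x|\ge x$ to $x=V^*-V$, and $|x|=x+2x^-$ to $x=V^*-W$. This gives
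$$
\Delta\ \ge\ \nu^\top(W-V)-2\,\nu^\top(W-V^*)^+. \tag{7}
$$
Put $h:=(\mathcal T_{\pi^*}W-W)^-$. Then $(I-\gamma P_{\pi^*})(W-V^*)=W-\mathcal T_{\pi^*}W\le h$. Both $h$ and $(I-\gamma P_{\pi^*})^{-1}=\sum_{t\ge0}\gamma^tP_{\pi^*}^t$ are non-negative, so $(W-V^*)^+\le(I-\gamma P_{\pi^*})^{-1}h$. By Assumption 1,
$$
\nu^\top(W-V^*)^+\ \le\ \frac{d^\top h}{1-\gamma}\ \le\ \frac{\beta\,\|h\|_\infty}{1-\gamma}\,\psi\{(s,a):W(s)>(\mathcal T_aW)(s)\}. \tag{8}
$$

Condition on everything that precedes the draw of $\mathcal X$, which fixes $\Phi_{k+1}$. Apply Proposition 1 with $\Theta$ the polyhedron defined by the constraints in $\mathcal Y$, and with $F(w,(s,a))=(\Phi_{k+1}w-\mathcal T_a\Phi_{k+1}w)(s)$. With probability at least $1-\delta$, the $\psi$-mass in (8) is at most $\xi$. Substituting (8) and part (a) into (7) finishes the proof. $\square$

*Proof of Theorem 4.* The first sum in (4) is non-negative, so (ii) gives $g\ge0$. The residual $r$ is supported on $\mathcal Y_{\mathcal S}$. By Theorem 3(a), each step performed therefore raises the objective value by at least
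$$
\|r\|_{1,\nu}\ge\nu_{\mathcal Y}\|r\|_\infty>\nu_{\mathcal Y}\epsilon .
$$
By (iii), the total increase is at most $\bar U-\nu^\top V_0$, which gives the stated bound. $\square$
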